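# SMOOTHED POINTWISE LIPSCHITZ MODULUS IN CONVEX SEMI-INFINITE OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the sensitivity of the optimal solution of a convex semi-infinite program whose canonical parameters have been slightly randomized. The constraint functions are assumed to have polynomial covering numbers, which holds for Hölder dependence on a finite-dimensional index and for all linear problems. We construct a random right-hand side perturbation of uniform norm at most $\varepsilon$, whose law does not depend on the objective or on the nominal parameters, and add Gaussian noise of size $\tau$ to the cost vector. On parameters with a given Slater bound and optimal set in a given ball, the pointwise Lipschitz modulus then has mean $O(\tau^{-1}+(\varepsilon\tau)^{-1/2}\sqrt{\log(1/\varepsilon)})$. No smoothness, growth or Nürnberger condition is needed. For linear problems the bound holds for the ordinary Lipschitz modulus. The rate $(\varepsilon\tau)^{-1/2}$ cannot be improved, and some restriction on the covering numbers is necessary. Inside the ball, the perturbed problem almost surely reduces to finitely many constraints, and their mean number is optimal up to a logarithmic factor.

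**Mathematics Subject Classification.** 90C34, 90C31, 49J53, 90C25, 60D05.

**Keywords and phrases.** Convex semi-infinite programming, Lipschitz modulus, calmness, smoothed analysis, finite reduction.

## 1. Introduction

The purpose of this paper is to find how sensitive the solution of a *typical* convex semi-infinite program is. We consider the canonically perturbed problem, in Euclidean $\mathbb R^n$,

$$P(c,b):\quad \operatorname{Inf}\ f(x)+\langle c,x\rangle\quad\text{s.t.}\quad g_t(x)\le b_t,\ t\in T. \tag{1.1}$$

Here $T$ is a compact metric space, $f$ and the $g_t$ are finite convex functions, and $(t,x)\mapsto g_t(x)$ is continuous. The parameter $(c,b)\in\mathbb R^n\times C(T)$ has norm $\max\{\|c\|,\|b\|_\infty\}$. We write $\mathcal F(b)$ for the feasible set, $\mathcal F^*(c,b)$ for the optimal set, and $T_b(x)$ for the set of indices active at $x$. The problem is *linear* if $f=0$ and $g_t=\langle a_t,\cdot\rangle$. The *Slater constraint qualification* (SCQ) requires a point satisfying all constraints strictly.

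The *Lipschitz modulus* $\operatorname{lip}\mathcal F^*(c,b)$ is the infimum of the Lipschitz constants of $\mathcal F^*$ on neighborhoods of $(c,b)$ where it is single-valued. If $\mathcal F^*(c,b)=\{x\}$, the *pointwise Lipschitz modulus*, or calmness modulus, is

$$\operatorname{clm}\mathcal F^*(c,b):=\limsup_{(c',b')\to(c,b)}\ \sup_{x'\in\mathcal F^*(c',b')}\frac{\|x'-x\|}{\|(c',b')-(c,b)\|}. \tag{1.2}$$

Keeping $c'=c$ in (1.2) defines $\operatorname{clm}_b\mathcal F^*(c,b)$. Both are set to $+\infty$ if $\mathcal F^*(c,b)$ is not a singleton.

Cánovas, Hantoute, López and Parra [7] estimate $\operatorname{lip}\mathcal F^*$ under the *extended Nürnberger condition* (ENC) of [8]. This condition requires SCQ, and that the Karush-Kuhn-Tucker (KKT) conditions cannot be met with fewer than $n$ active indices. In [7], Section 5.2, they ask how typical ENC is, and show that it may hold only on a small set. Later papers, such as [9,16], study calmness and Hölder calmness at a prescribed parameter. The genericity theorems of [13,14] concern strong uniqueness and well-posedness, and do not estimate the size of the moduli.

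We ask for a quantitative answer in the spirit of smoothed analysis [20]: starting from an arbitrary $(\bar c,\bar b)$, how large is the modulus after a small random perturbation? The closest estimates we know concern condition numbers and pivot counts of finite linear programs [3,12,15], and they grow with the number of constraints. In (1.1) the constraints are infinitely many, the data are nonsmooth, and (1.2) takes the worst direction in $C(T)$. Randomizing $c$ alone can leave the modulus infinite with positive probability (Prop. 4.1).

Assume that the family $\{g_t\}$ has polynomial covering numbers on a ball of radius $R$. We construct a random $\eta\in C(T)$ with $\|\eta\|_\infty\le\varepsilon$ and put $(c,b)=(\bar c+\tau Z,\bar b+\eta)$, where $Z$ is standard Gaussian. Consider the event that the optimal set lies inside the ball and that SCQ holds with a quantitative constant $\Lambda$. Our main result, Theorem 4.1, bounds the $L^p$ norm of $\operatorname{clm}_b\mathcal F^*(c,b)$ on this event, for $1\le p<2$, by

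$$C_p\,n^{3/4}\left(\frac\Lambda\tau+\sqrt{\frac{R\Lambda\,\ell}{\varepsilon\tau}}\right),$$

where $\ell$ is of order $\log(1/\varepsilon)$. The theorem also bounds the mean of $\operatorname{clm}\mathcal F^*$ and gives a two-point Lipschitz estimate in $L^p$. The law of $\eta$ does not depend on $f$, $\bar c$ or $\bar b$.

The proof combines a mean-square estimate for finite convex programs, in which the number of constraints does not appear, with a noise that turns (1.1) into such a finite program at every scale. Several ingredients have antecedents. Exponential right-hand side perturbations were used by Kelner and Spielman [15], and our gap estimates are of the type studied by Beier and Vöcking [4]. The exponent $1/2$ appears in the pivot bound of Bach and Huiberts [3]. Each scale of the noise is modeled on the exponential shifts of [18]. Lemma 3.1 is a weighted form of the classical identity $\int v_{12}^2=\int v_{11}v_{22}$, and is related to the integrability of minors of monotone maps [2]. The packing argument in Theorem 3.2 is Dudley's [11]. A one-dimensional precursor of that theorem is the discreteness of the contact set of a Brownian path with its Lipschitz minorant [1].

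The paper is organized as follows. Section 2 fixes the hypotheses and tools. Section 3 treats finite programs, constructs $\eta$, and proves the finite reduction. Section 4 contains the lower and upper bounds on the modulus. Section 5 returns to the typicality of ENC and finds the critical growth exponent for the covering numbers.

## 2. Notation and basic concepts

Fix $R,\Lambda>0$. Let $U$ be the closed ball of radius $R$ centered at the origin, and write $\operatorname{osc}\varphi:=\max_U\varphi-\min_U\varphi$.

**Definition 2.1.** $\Theta$ is the set of parameters $(c,b)$ such that $\emptyset\ne\mathcal F^*(c,b)\subset\operatorname{int}U$ and, for some $x^0\in U$,

$$\Lambda\min_{t\in T}\,(b_t-g_t(x^0))>\operatorname{osc}(f+\langle c,\cdot\rangle). \tag{2.1}$$

Every parameter satisfying SCQ and having a non-empty bounded optimal set belongs to $\Theta$ for suitable $R$ and $\Lambda$. We shall work with the penalized solution mapping

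$$\mathcal X(c,b):=\operatorname*{argmin}_{y\in U}\{f(y)+\langle c,y\rangle+\Lambda M_b(y)\},\qquad M_b(y):=\max\Big\{0,\max_{t\in T}(g_t(y)-b_t)\Big\}.$$

It has non-empty values in $U$ and a closed graph, so it is upper semicontinuous. Its moduli are defined as in (1.2).

**Lemma 2.1.** *The set $\Theta$ is open, and $\mathcal F^*=\mathcal X$ on $\Theta$.*

*Proof.* Assume (2.1), which is an open condition, and let $\mu>0$ be the minimum appearing there. If $y\in U$ and $e:=M_b(y)>0$, then $y+\frac e{e+\mu}(x^0-y)$ is feasible and has a strictly smaller penalized cost. Hence $\mathcal X(c,b)$ is the optimal set over $\mathcal F(b)\cap U$. By convexity, $\emptyset\neq\mathcal F^*(c,b)\subset\operatorname{int}U$ is equivalent to $\mathcal X(c,b)\subset\operatorname{int}U$, and then the two sets coincide. The last inclusion is stable by upper semicontinuity. □

Consider the continuous pseudometric

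$$\rho(t,u):=\max_{y\in U}|g_t(y)-g_u(y)|.$$

Let $N(r)$ be the least number of closed $\rho$-balls of radius $r$ that cover $T$.

**Definition 2.2.** The *entropy condition* (EC) holds if there are $K\ge2$ and $d\ge1$ with $N(r)\le(K/r)^d$ for $0<r\le1$. In this case, for $0<\varepsilon\le1$, we put

$$\ell:=d\log(ndK/\varepsilon).$$

EC holds if $T$ is a compact subset of a Euclidean space and $t\mapsto g_t(y)$ is Hölder continuous, uniformly in $y\in U$. It also holds, with $d=n$, for every linear problem, because then $\rho(t,u)=R\|a_t-a_u\|$.

We use two classical results.

**Theorem 2.1.**

(i) (Mignot [17]; see also [2].) *Let $\mathcal M:\mathbb R^k\rightrightarrows\mathbb R^k$ be maximal monotone with non-empty values. For almost every $z$, the set $\mathcal M(z)$ is a singleton $\{w\}$, and there is a matrix $B$ such that $w'=w+B(z'-z)+o(\|z'-z\|)$, uniformly in $w'\in\mathcal M(z')$.*

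(ii) (Brøndsted and Rockafellar [5].) *If $\varphi$ is a proper closed convex function on $\mathbb R^n$ and $\varphi(x')\le\inf\varphi+e$, then there are $x''$ and $z\in\partial\varphi(x'')$ with $\|x''-x'\|\le\sqrt e$ and $\|z\|\le\sqrt e$.*

Throughout, $Z$ is a standard Gaussian vector in $\mathbb R^n$, independent of all other random variables. The moduli are built from suprema of Borel functions over Polish spaces, so they are universally measurable. For a matrix $Q$, $\|Q\|_F$ is the Frobenius norm and $\|Q\|_{\infty,2}:=\max_{\|z\|_\infty\le1}\|Qz\|$.

Let $\xi_1,\dots,\xi_m$ be independent exponential variables with means at least $\sigma$. Two facts follow directly from the form of their density.

**(E1)** If $E\subset\mathbb R$ is an upper half-line and $E'$ is an interval of length $s$, then $\mathbb P(\xi_i\in E\cap E')\le(s/\sigma)\mathbb P(\xi_i\in E)$.

**(E2)** Translating a subset of $\mathbb R^m_+$ by $\delta>0$ in $q$ coordinates multiplies its probability by at least $e^{-q\delta/\sigma}$.

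## 3. Representation of the perturbed problem via finite programs

### 3.1. Finite programs with exponential perturbations

In this subsection $I$ is a finite set, $c=\bar c+\tau Z$ with $\tau>0$, and $\xi_i$, $i\in I$, are independent exponential variables with means at least $\sigma$.

**Lemma 3.1.** *Let $v:\mathbb R^n\times\mathbb R^I\to\mathbb R$ be smooth, concave in $c$ and convex in $\xi$, with bounded derivatives of orders one to three. Assume that $\|\nabla_cv\|\le R$, and that the functions $\lambda_i:=\partial v/\partial\xi_i$ satisfy $\lambda_i\ge0$ and $\sum_i\lambda_i\le\Lambda$. Then*

$$\mathbb E[-\Delta_cv]\le\frac{\sqrt n\,R}\tau,\qquad \mathbb E\|\nabla_\xi\nabla_cv\|_F^2\le\sqrt n\,\frac\Lambda\tau\Big(\frac\Lambda\tau+\frac R\sigma\Big).$$

*Proof.* Put $\pi:=-\Delta_cv\ge0$. Gaussian integration by parts gives $\mathbb E\pi=-\tau^{-1}\mathbb E\langle Z,\nabla_cv\rangle\le\sqrt nR/\tau$.

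Write $\partial_i:=\partial/\partial\xi_i$. Since $\pi\,\partial_i\lambda_i\ge0$,

$$\|\nabla_c\lambda_i\|^2=\tfrac12\Delta_c(\lambda_i^2)+\lambda_i\,\partial_i\pi\le\tfrac12\Delta_c(\lambda_i^2)+\partial_i(\lambda_i\pi).$$

Two Gaussian integrations by parts yield

$$\tfrac12\sum_i\mathbb E\,\Delta_c(\lambda_i^2)=\frac1{2\tau^2}\,\mathbb E\Big[(\|Z\|^2-n)\sum_i\lambda_i^2\Big]\le\frac{\sqrt{2n}\,\Lambda^2}{2\tau^2}.$$

If $\xi_i$ has mean $\sigma_i$ and $F\ge0$ is smooth with bounded derivative, then

$$\mathbb EF'(\xi_i)=\frac{\mathbb EF(\xi_i)-F(0)}{\sigma_i}\le\frac{\mathbb EF(\xi_i)}\sigma.$$

Therefore $\sum_i\mathbb E\,\partial_i(\lambda_i\pi)\le\Lambda\,\mathbb E\pi/\sigma$. Adding the two estimates completes the proof. □

Given finite convex functions $G_i$ on $\mathbb R^n$, consider the program

$$\operatorname*{Inf}_{y\in U}\ f(y)+\langle c,y\rangle+\Lambda\max_{i\in I}(G_i(y)+\xi_i). \tag{3.1}$$

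The *slack* of $i$ at $y$ is the amount by which $G_i(y)+\xi_i$ falls short of the maximum. We call $i$ *active* when its slack is zero.

**Theorem 3.1.** *Almost surely, (3.1) has a unique solution $x$, and at most $n+1$ indices are active at $x$. Moreover:*

(i) *Almost surely there are matrices $H$ and $Q$ such that all solutions $x'$ at parameters $(c',\xi')$ satisfy*

$$x'=x-H(c'-c)+Q(\xi'-\xi)+o(\|c'-c\|+\|\xi'-\xi\|).$$

*These matrices obey*

$$\mathbb E\|H\|\le\frac{\sqrt nR}\tau,\qquad\mathbb E\|Q\|_{\infty,2}^2\le(n+1)\sqrt n\,\frac\Lambda\tau\Big(\frac\Lambda\tau+\frac R\sigma\Big).$$

(ii) *The probability that some index has slack in $]0,\delta]$ at $x$ is at most $(n+1)\delta/\sigma$.*

(iii) *Suppose that certain pairs of distinct indices are declared neighbors, and that $\operatorname{osc}(G_i-G_l)\le s$ for each such pair. The probability that two neighbors are active at $x$ is at most $(n+1)s/\sigma$.*

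*Proof.* If $n+2$ given indices are active at some point, then $n+1$ differences of their $\xi_i$ form a vector in the range of a fixed locally Lipschitz map $\mathbb R^n\to\mathbb R^{n+1}$. This has probability zero.

(i) The optimal value $V(c,\xi)$ is Lipschitz, concave in $c$ and convex in $\xi$, and every solution belongs to the superdifferential $\partial_cV$. The operator $(-\partial_cV)\times\partial_\xi V$ is maximal monotone ([19], Cor. 37.5.2). Theorem 2.1(i) gives uniqueness and the expansion almost surely.

The standard mollifications $V_k$ of $V$ satisfy the hypotheses of Lemma 3.1. At a point where Theorem 2.1(i) applies, convolving the first-order expansion of $\nabla V$ with the gradient of the mollifier gives $-\nabla^2_{c}V_k\to H$ and $\nabla_\xi\nabla_cV_k\to Q$. In particular $H$ is symmetric positive semidefinite, so $\|H\|\le\operatorname{tr}H$. Fatou's lemma transfers the bounds of Lemma 3.1 to $\operatorname{tr}H$ and $\|Q\|_F^2$.

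A small change of an inactive $\xi_i$ leaves $x$ optimal. Thus $Q$ has at most $n+1$ non-zero columns, and $\|Q\|_{\infty,2}^2\le(n+1)\|Q\|_F^2$.

(ii) For $|D|\le n+1$, let $E_D$ be the event that the solution is unique with active set $D$. Raising all $\xi_i$, $i\in D$, by $\delta$ adds a constant to the objective near $x$. It therefore maps $E_D$ into the part $E_D'$ of $E_D$ on which all positive slacks exceed $\delta$. By (E2), $\sum_D\mathbb P(E_D')\ge e^{-(n+1)\delta/\sigma}$, which proves (ii).

(iii) Fix $i$, $c$ and all $\xi_l$ with $l\ne i$. If $i$ is inactive at a solution, that point remains a solution with $i$ inactive when $\xi_i$ decreases. So the values of $\xi_i$ for which $i$ is active at every solution form an upper half-line.

If $i$ and one of its neighbors are active at $x$, then $\xi_i=\Psi_i(x)$, where

$$\Psi_i(y):=\max_{l\text{ neighbor of }i}(G_l(y)+\xi_l)-G_i(y). \tag{3.2}$$

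This function does not depend on $\xi_i$, and $\operatorname{osc}\Psi_i\le s$. By (E1), the probability in question for this $i$ is at most $(s/\sigma)\mathbb P(i\text{ is active})$. Summing over $i$ gives (iii). □

### 3.2. The random right-hand side

Assume EC and fix $0<\varepsilon\le1$. With an absolute constant $C_0\geq 2$ to be chosen below, put

$$\sigma:=\frac\varepsilon{C_0\ell},\qquad\sigma_j:=2^{-j}\sigma,\qquad r_j:=\frac{2^{-j^2}\sigma}{100(n+1)}\qquad(j\ge0).$$

For $j\ge1$, let $S_j\subset T$ be the set of centers of a cover by $N(r_j)$ balls of radius $r_j$. For $u\in S_j$, let

$$\varphi_{j,u}(t):=\min\{1,(2-\rho(t,u)/r_j)^+\}.$$

Take independent exponential variables $\xi_*$, of mean $\sigma$, and $\xi_{j,u}$, of mean $\sigma_j$. Define

$$\zeta_j(t):=\log\max_{u\in S_j}\big(\varphi_{j,u}(t)\,e^{\xi_{j,u}}\big),\qquad\eta^0:=\xi_*-\sum_{j\ge1}\zeta_j. \tag{3.3}$$

Each $\zeta_j$ is continuous, and $0\le\zeta_j\le\max_u\xi_{j,u}$. Hence

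$$\mathbb E\Big[\xi_*+\sum_j\|\zeta_j\|_\infty\Big]\le\sigma+\sum_j\sigma_j(1+\log N(r_j))\le C\sigma d\log(nK/\sigma),$$

with $C$ absolute. In particular the series converges uniformly almost surely. Since $d\log(nK/\sigma)\le(3+\log_2C_0)\ell$, we can fix $C_0$ so that the last bound is at most $\varepsilon/2$.

**Definition 3.1.** The random function $\eta\in C(T)$ has the law of $\eta^0$ conditioned on $\|\eta^0\|_\infty\le\varepsilon$.

The conditioning event has probability at least $1/2$. Almost sure statements therefore pass from $\eta^0$ to $\eta$, and expectations of non-negative functions at most double. Accordingly, *in the proofs of the upper bounds we take $b=\bar b+\eta^0$.*

For $u\in S_j$ define the finite convex function

$$G_{j,u}(y):=\max_{t\in T}\Big\{g_t(y)-\bar b_t+\sum_{k\ne j}\zeta_k(t)+\log\varphi_{j,u}(t)\Big\},\qquad\log0:=-\infty.$$

It depends neither on $\xi_*$ nor on the variables of level $j$. Let $\Gamma_j(t)$ be the set of $u\in S_j$ attaining the maximum in (3.3). Call distinct $u,u'\in S_j$ *neighbors* if $\rho(u,u')\le8r_{j-1}$.

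**Lemma 3.2.** *For $j\ge1$ and $y\in\mathbb R^n$:*

(i) *If $u\in\Gamma_j(t)$, then $\rho(t,u)\le2r_j$ and $G_{j,u}(y)+\xi_{j,u}-\xi_*\ge g_t(y)-b_t$.*

(ii) *For each $u\in S_j$ there is $t$ with $\rho(t,u)\le2r_j$ and $G_{j,u}(y)+\xi_{j,u}-\xi_*\le g_t(y)-b_t$.*

(iii) *If $u$ and $u'$ are neighbors, then $\operatorname{osc}(G_{j,u}-G_{j,u'})\le24r_{j-1}$.*

*Proof.* We have $\zeta_j(t)\ge\xi_{j,u}+\log\varphi_{j,u}(t)$, with equality exactly when $u\in\Gamma_j(t)$. Also $\varphi_{j,u}(t)>0$ implies $\rho(t,u)<2r_j$. This gives (i) and (ii). It also shows that $G_{j,u}-g_u$ is within $2r_j$ of a constant on $U$. So the oscillation in (iii) is at most $16r_{j-1}+8r_j$. □

By (i) and (ii),

$$M_b(y)=\max\Big\{\xi_*,\max_{u\in S_j}(G_{j,u}(y)+\xi_{j,u})\Big\}-\xi_*\qquad\text{for every }j\ge1. \tag{3.4}$$

Thus, conditionally on the other levels, $\mathcal X(c,b)$ is exactly the solution set of a program (3.1), with $I=S_j\cup\{*\}$, $G_*=0$, and means at least $\sigma_j$. We call it the *program of level $j$*. We shall use the numbers

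$$q_j:=\frac{24r_{j-1}}{\sigma_j}=\frac{0.24}{n+1}\,2^{\,j-(j-1)^2},\qquad\text{which satisfy}\quad\sum_{j\ge2}q_j\le\frac12. \tag{3.5}$$

### 3.3. Finite reduction

Let $\nu(b)$ be the number of distinct functions $(g_t-b_t)|_U$ that vanish at some point of $\mathcal F(b)\cap U$. Let $L$ bound the norms of all subgradients of the $g_t$ on $U$.

**Theorem 3.2.** *Assume EC. For every $\bar b\in C(T)$ and $b=\bar b+\eta$,*

$$\mathbb E\,\nu(b)\le C(n)\,(1+RL\ell/\varepsilon)^{(n-1)/2}.$$

*Whenever $U$ contains a Slater point for $b$, these $\nu(b)$ inequalities describe $\mathcal F(b)$ inside $U$.*

*Proof.* By (3.4), $\mathcal F(b)$ is described at each level $j$ by the constraints $G_{j,u}+\xi_{j,u}\le\xi_*$, $u\in S_j$. Say that $u$ *touches* if its constraint holds with equality at a point of $\mathcal F(b)\cap U$. Let $\nu_j$ be the number of touching $u\in S_j$.

Two indices counted in $\nu(b)$ with $\rho(t,t')=0$ have $b_t=b_{t'}$, by feasibility, so they give the same function. Hence Lemma 3.2(i) yields $\nu(b)\le\liminf_j\nu_j$. By Fatou's lemma it suffices to bound $\mathbb E\nu_j$.

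**Step 1.** *The first level.* Say that $u\in S_1$ *touches strongly* if, at some $y_u\in U$, its constraint holds with equality and all the others hold with margin at least $\sigma/2$. Raising $\xi_{1,u}$ and $\xi_*$ by $\sigma/2$ turns touching into strong touching. By (E2), $\mathbb E\nu_1$ is at most $e^2$ times the mean number of strongly touching indices.

For each such $u$, take $p_u\in\partial G_{1,u}(y_u)$ with $\|p_u\|\le L$. If $u'\ne u$ also touches strongly, then $\langle p_u,y_u-y_{u'}\rangle\ge\sigma/2$. Choose a positive multiple $w_u$ of $p_u$ with $\|y_u+w_u\|=2R$. Then $\|w_u\|\ge R$, and

$$\|(y_u+w_u)-(y_{u'}+w_{u'})\|^2\ge4\langle w_u-w_{u'},y_u-y_{u'}\rangle\ge4R\sigma/L.$$

The packing bound on a sphere gives $\mathbb E\nu_1\le C(n)(1+RL/\sigma)^{(n-1)/2}$.

**Step 2.** *The remaining levels.* Let $j\ge2$. By Lemma 3.2(ii) and (i), every touching $u\in S_j$ lies within $2r_j+2r_{j-1}$ of a touching element of $S_{j-1}$. Two indices assigned to the same element are neighbors. Hence $\nu_j\le\nu_{j-1}+\nu_j'$, where $\nu_j'$ counts the touching indices that have a touching neighbor.

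Call $u\in S_j$ *essential* if some $y\in U$ satisfies all the other constraints of level $j$, together with $G_{j,u}(y)+\xi_{j,u}\ge\xi_*$. When the other variables are fixed, this holds on an upper half-line of values of $\xi_{j,u}$.

If $\mathcal F(b)\cap U\ne\emptyset$, essential and touching indices coincide, as one sees by joining $y$ to a feasible point. Otherwise, Helly's theorem gives a subsystem of at most $n+1$ constraints that is inconsistent in $U$, and it contains every essential index. So there are always at most $\nu_j+n+1$ essential indices.

If $u$ and one of its neighbors both touch, then $\min_U\Psi_u\le\xi_{j,u}\le\max_U\Psi_u$, with $\Psi_u$ as in (3.2). Now (E1) and Lemma 3.2(iii) give $\mathbb E\nu_j'\le q_j(\mathbb E\nu_j+n+1)$. Consequently

$$(1-q_j)(\mathbb E\nu_j+n+1)\le\mathbb E\nu_{j-1}+n+1,$$

and (3.5) yields $\mathbb E\nu_j\le2(\mathbb E\nu_1+n+1)$.

**Step 3.** *The last assertion.* Join a Slater point in $U$ to an infeasible $y\in U$. A constraint that is active where this segment leaves $\mathcal F(b)$ is counted in $\nu(b)$, and by convexity $y$ violates it. □

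**Remark 3.1.** The exponent $(n-1)/2$ is optimal. Let $T$ be the unit sphere, $g_t=\langle t,\cdot\rangle$, $R=2$ and $\|b-1\|_\infty\le\varepsilon\le1/2$. The ray through a unit vector $z$ leaves $\mathcal F(b)$ at a point where an active index $t$ satisfies $\langle t,z\rangle\ge(1-\varepsilon)/(1+\varepsilon)$. The indices counted in $\nu(b)$ thus form a $2\sqrt\varepsilon$-net of the sphere.

## 4. Lipschitz modulus of $\mathcal F^*$ under random perturbations

### 4.1. Lower bound on the modulus

**Lemma 4.1.** *In the linear case, let $x\in\mathcal F^*(c,b)$, $w\in\mathbb R^n$ and $\theta>0$ satisfy $|\langle a_t,w\rangle|<\theta$ for all $t\in T_b(x)$. Then $\operatorname{clm}_b\mathcal F^*(c,b)\ge\|w\|/\theta$.*

*Proof.* Let $h_t$ be the truncation of $\langle a_t,w\rangle$ to $[-\theta,\theta]$. The two functions differ only within a compact set of indices that are inactive at $x$. For small $\delta>0$, the sets $\mathcal F(b+\delta h)-\delta w$ and $\mathcal F(b)$ therefore coincide near $x$. Hence $x+\delta w\in\mathcal F^*(c,b+\delta h)$. □

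The next bound applies to every perturbation of size $\varepsilon$, even one chosen with knowledge of $c$.

**Proposition 4.1.** *Let $0<\tau\le1/2$ and $0<\varepsilon\le\tau/64$. Consider the linear problem in $\mathbb R^2$ with nominal constraints*

$$tx_1-x_2\le\frac{t^2}{2\tau}\quad(|t|\le1),\qquad\pm x_1\le1,\qquad x_2\le1,$$

*and let $c=(0,1)+\tau Z$, $R=2$, $\Lambda=50$. With probability at least $1/6$, every $b$ with $\|b-\bar b\|_\infty\le\varepsilon$ satisfies $(c,b)\in\Theta$ and*

$$\operatorname{clm}_b\mathcal F^*(c,b)\ge\frac1{2\sqrt{\varepsilon\tau}}.$$

*On the same event, $\operatorname{clm}_b\mathcal F^*(c,\bar b)=+\infty$.*

*Proof.* Work on the event $|Z_1|\le1/2$, $0\le Z_2\le2$, whose probability exceeds $1/6$. The objective is a positive multiple of $x_2-sx_1$, with $|s|\le\tau/2$. The feasible set is compact and contains $(s/\tau,\ s^2/(2\tau)+\varepsilon)$. So an optimal $x$ exists, and

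$$x_2-sx_1\le-\frac{s^2}{2\tau}+\varepsilon,\qquad x_2\ge\frac{\tau x_1^2}2-\varepsilon,$$

the second inequality coming from the constraint $t=\tau x_1$. It follows that $|\tau x_1-s|\le2\sqrt{\varepsilon\tau}$, whence $|x_1|\le3/4$ and $|x_2|\le1/4$. Thus the three bound constraints are inactive, and $(c,b)\in\Theta$ with $x^0=(0,1/2)$.

An active $t$ satisfies $tx_1-x_2\ge t^2/(2\tau)-\varepsilon$, and hence $|t-\tau x_1|\le2\sqrt{\varepsilon\tau}$. Apply Lemma 4.1 with $w=(1,\tau x_1)$. For the last assertion, let $\varepsilon\to0$. □

### 4.2. Upper bound on the modulus

We write $\mathbf 1_\Theta$ for the indicator of $\Theta$, use the convention $0\cdot\infty=0$, and identify a singleton with its element.

**Theorem 4.1.** *Assume EC, let $0<\varepsilon\le1$, and let $\eta$ be as in Definition 3.1. Take any finite convex $f$, any $(\bar c,\bar b)\in\mathbb R^n\times C(T)$ and any $\Lambda,\tau>0$. Put*

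$$(c,b):=(\bar c+\tau Z,\ \bar b+\eta),\qquad\kappa:=n^{3/4}\left(\frac\Lambda\tau+\sqrt{\frac{R\Lambda\ell}{\varepsilon\tau}}\right).$$

*Almost surely on the event $(c,b)\in\Theta$, the optimal solution is unique. Moreover, for $1\le p<2$ there is $C_p$, depending only on $p$, such that*

$$\big\|\mathbf 1_\Theta(c,b)\operatorname{clm}_b\mathcal F^*(c,b)\big\|_{L^p}\le C_p\kappa, \tag{4.1}$$

$$\mathbb E\big[\mathbf 1_\Theta(c,b)\operatorname{clm}\mathcal F^*(c,b)\big]\le C_1\kappa+\sqrt nR/\tau, \tag{4.2}$$

*and, for every fixed $h\in C(T)$,*

$$\big\|\mathbf 1_\Theta(c,b)\mathbf 1_\Theta(c,b+h)\big(\mathcal F^*(c,b+h)-\mathcal F^*(c,b)\big)\big\|_{L^p}\le C_p\kappa\|h\|_\infty. \tag{4.3}$$

*Proof.* By Lemma 2.1, it suffices to prove the statements for $\mathcal X$, without indicators, and with $b=\bar b+\eta^0$.

Apply Theorem 3.1 to the program of each level $j$, conditionally on the other levels. Almost surely $\mathcal X(c,b)=\{x\}$, and we obtain matrices $H$ and $Q_j$. The matrix $H$ is common to all levels, since $-H$ is the derivative of $\mathcal X(\cdot,b)$ at $c$. With an absolute constant $C$,

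$$\mathbb E\|H\|\le\sqrt nR/\tau,\qquad\mathbb E\|Q_j\|^2_{\infty,2}\le C\,2^j\kappa^2. \tag{4.4}$$

Put $s_t:=M_b(x)-(g_t(x)-b_t)\ge0$ and $T^0:=\{t:s_t=0\}$. By Lemma 3.2, every $u\in\Gamma_j(t)$ has slack at most $s_t$ at $x$, and every active $u\in S_j$ lies within $2r_j$ of $T^0$. The proof now takes five steps.

**Step 1.** *One level separates the active constraints.* Let $J$ be the least $j\geq 1$ such that, at every level $k\ge j$, no two neighbors are active at $x$. By Theorem 3.1(iii), (3.5) and the Borel-Cantelli lemma, $J$ is almost surely finite, and

$$\mathbb P(J=j)\le(n+1)q_{j-1}\le2^{\,j-1-(j-2)^2}\qquad(j\ge2). \tag{4.5}$$

Let $t\in T^0$ and $k\ge J$. The elements of $\Gamma_k(t)$ are active and within $4r_k$ of each other, so $\Gamma_k(t)$ is a singleton $\{u_k(t)\}$.

If $t,t'\in T^0$ and $u_k(t)=u_k(t')$, then $\rho(t,t')\le4r_k$. Hence $\rho(u_{k+1}(t),u_{k+1}(t'))\le8r_k$, and so $u_{k+1}(t)=u_{k+1}(t')$. By induction, $\rho(t,t')=0$.

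Therefore $T^0$ has finitely many classes for the relation $\rho=0$. Choose representatives $t_1,\dots,t_m$, where $m=0$ is allowed. The active indices $u_i:=u_J(t_i)$ are distinct.

**Step 2.** *Nearly active constraints are very close to active ones.* By Theorem 3.1(ii) and Borel-Cantelli, almost surely no index of level $k$ has slack in $]0,4^{-k}]$ once $k$ is large.

Let $4^{-k-1}<s_t\le4^{-k}$ with $k$ large. Then the elements of $\Gamma_k(t)$ are active, so

$$\rho(t,T^0)\le4r_k\le4^{-3(k+1)}\le s_t^3.$$

Hence there is a random $s_0\in\,]0,1/3]$ such that $\{t:s_t\le s_0\}$ is the union of the compact sets

$$V_i:=\{t\in T:s_t\le s_0,\ \rho(t,t_i)\le s_t^3\},\qquad i=1,\dots,m.$$

**Step 3.** *Level $J$ reproduces every perturbation of $b$ up to an error of third order.* Fix a realization for which the preceding conclusions hold. Let $\delta>0$ be small. For $h\in C(T)$ with $\|h\|_\infty\le\delta$, put

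$$\beta_i(h):=\min\{s_t+h_t:t\in V_i,\ s_t\le3\delta\}.$$

Since $s_t\ge0$ and $s_{t_i}=0$, we have $|\beta_i(h)|\le\|h\|_\infty$. For $t\in V_i$ and $y\in U$,

$$\big|(g_t(y)-b_t)-(g_{t_i}(y)-b_{t_i})+s_t\big|\le2\rho(t,t_i)\le2s_t^3\le s_t/3.$$

So, for the right-hand side $b+h$, the indices of $V_i$ with $s_t>3\delta$ are dominated by $t_i$ on $U$. For the other indices of $V_i$, the error above is at most $54\delta^3$.

Choose a closed ball $B$ centered at $x$ on which every $g_t$ differs from $g_t(x)$ by at most $s_0/4$. If $\delta\le s_0/4$, the indices with $s_t>s_0$ do not attain $M_{b+h}$ on $B$. Hence

$$\Big|M_{b+h}(y)-\max\big\{0,\max_i(g_{t_i}(y)-b_{t_i}-\beta_i(h))\big\}\Big|\le54\delta^3\qquad(y\in U\cap B). \tag{4.6}$$

Now replace each $\xi_{J,u_i}$ by $\xi_{J,u_i}-\beta_i(h)$, and let $b+\tilde h$ be the resulting right-hand side. Then $\|\tilde h\|_\infty\le\delta$.

The functions $\varphi_{J,u}$ are $\rho$-continuous, and $u_i$ is the only maximizer in (3.3) at $t_i$. For small $\delta$, uniformly in $h$, it is therefore the maximizer before and after the replacement at all $t$ with $\rho(t,t_i)\le27\delta^3$. At those indices $\tilde h_t=\beta_i(h)$, and so $\beta_i(\tilde h)=\beta_i(h)$. Applying (4.6) to $h$ and to $\tilde h$ gives

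$$|M_{b+h}-M_{b+\tilde h}|\le108\,\delta^3\quad\text{on }U\cap B. \tag{4.7}$$

**Step 4.** *Proof of (4.1) and (4.2).* Let $x'\in\mathcal X(c',b+h)$ and $\delta:=\|(c'-c,h)\|\to0$. Then $x'\to x$. By (4.7), $x'$ minimizes $f+\langle c',\cdot\rangle+\Lambda M_{b+\tilde h}$ on $U\cap B$ up to $O(\delta^3)$.

Theorem 2.1(ii) gives $x''=x'+O(\delta^{3/2})$ and $c''=c'+O(\delta^{3/2})$ such that $x''$ minimizes $f+\langle c'',\cdot\rangle+\Lambda M_{b+\tilde h}$ on $U\cap B$. For small $\delta$, $x''$ is interior to $B$, so it is a minimizer on $U$. It thus solves the program of level $J$ with cost $c''$ and with the modified variables of Step 3. By Theorem 3.1(i),

$$\|x'-x\|\le\|H\|\,\|c'-c\|+\|Q_J\|_{\infty,2}\|h\|_\infty+o(\delta).$$

Hence

$$\operatorname{clm}_b\mathcal X(c,b)\le\|Q_J\|_{\infty,2},\qquad\operatorname{clm}\mathcal X(c,b)\le\|H\|+\|Q_J\|_{\infty,2}.$$

Hölder's inequality, (4.4) and (4.5) give

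$$\big\|\,\|Q_J\|_{\infty,2}\big\|_{L^p}\le\sum_{j\ge1}(C2^j)^{1/2}\kappa\ \mathbb P(J=j)^{1/p-1/2}\le C_p\kappa. \tag{4.8}$$

This proves (4.1) and (4.2).

**Step 5.** *Proof of (4.3).* Fix $b$ and $h$. Let $v(c,\theta)$ be the penalized optimal value at $(c,b+\theta h)$, increased by $\Lambda\|h\|_\infty\theta$. This function is concave in $c$ and convex in $\theta$, with $\|\nabla_cv\|\le R$ and $0\le\partial_\theta v\le2\Lambda\|h\|_\infty$ almost everywhere.

Apply Lemma 3.1 to its mollifications, with the single exponential variable $\theta+1$. Their mixed derivatives are bounded in $L^2_{\rm loc}(\mathbb R^n\times\,]-1,\infty[)$, so the distributional derivative $\partial_\theta\nabla_cv$ belongs to this space.

For almost every $c$ there is thus a locally absolutely continuous function $\chi$ with $\mathcal X(c,b+\theta h)=\{\chi(\theta)\}$ for almost every $\theta>-1$. Since the graph of $\mathcal X$ is closed, $\chi(\theta)\in\mathcal X(c,b+\theta h)$ for all such $\theta$. For almost every $c$, the sets at $\theta=0$ and $\theta=1$ are singletons. Consequently, almost surely,

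$$\|\mathcal X(c,b+h)-\mathcal X(c,b)\|\le\int_0^1\|\chi'(\theta)\|\,d\theta\le\|h\|_\infty\int_0^1\operatorname{clm}_b\mathcal X(c,b+\theta h)\,d\theta.$$

Step 4 applies to each nominal right-hand side $\bar b+\theta h$, with the same noise. Minkowski's inequality gives (4.3). □

In Proposition 4.1, the functions $g_t$ and the constants $R$ and $\Lambda$ do not depend on $\varepsilon$ or $\tau$. In the range considered there, the dependence of (4.1) and (4.2) on $\varepsilon$ and $\tau$ is therefore optimal up to the factor $\sqrt{\log(1/\varepsilon)}$.

For linear problems the estimate holds for the modulus studied in [7].

**Corollary 4.1.** *For every linear problem (1.1), with the notation of Theorem 4.1,*

$$\big\|\mathbf 1_\Theta(c,b)\operatorname{lip}\mathcal F^*(c,b)\big\|_{L^p}\le C_p\kappa\qquad(1\le p<2).$$

*Proof.* EC is automatic. On $\Theta$ the solution $x$ is feasible, so the index $*$ is active at level $J$. Step 1 above then shows that the active constraints have $m\le n$ distinct vectors $a_{t_1},\dots,a_{t_m}$.

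By Theorem 3.2, these vectors belong to a finite set determined by $b$. Since $c$ has a density and is independent of $b$, almost surely it is not spanned by fewer than $n$ members of that set. The KKT conditions force $m=n$, the matrix $A$ with rows $a_{t_i}$ is invertible, and ENC holds.

We check that the modulus equals $\|A^{-1}\|_{\infty,2}$ (compare [6]). Let $x'$ and $x''$ be optimal for parameters $(c',b')$ and $(c'',b'')$ tending to $(c,b)$. Their active vectors accumulate only at the $a_{t_i}$, and their multipliers are bounded by SCQ. By ENC, for each $i$ there must be active indices $t_i'$ at $x'$ and $t_i''$ at $x''$ whose vectors tend to $a_{t_i}$. Feasibility gives

$$\langle a_{t_i'},x''-x'\rangle\le\|b''-b'\|_\infty,\qquad\langle a_{t_i''},x''-x'\rangle\ge-\|b''-b'\|_\infty.$$

Hence $\|A(x''-x')\|_\infty\le\|b''-b'\|_\infty+o(1)\|x''-x'\|$, and $\operatorname{lip}\mathcal F^*(c,b)\le\|A^{-1}\|_{\infty,2}$. By Lemma 4.1, $\|A^{-1}\|_{\infty,2}\le\operatorname{clm}_b\mathcal F^*(c,b)$. Now use (4.1). □

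## 5. Final comments and further research

### 5.1. Which stability property is typical

A universally measurable subset of a separable Banach space is *Haar null* if some Borel probability measure vanishes on all its translates. Countable unions of such sets are Haar null [10]. Since the law of $(\tau Z,\eta)$ does not depend on $(\bar c,\bar b)$, applying (4.2) for all positive integers $R$ and $\Lambda$ gives the following.

**Corollary 5.1.** *Assume that EC holds on every ball. The parameters that satisfy SCQ, have a non-empty bounded optimal set, and have $\operatorname{clm}\mathcal F^*(c,b)=+\infty$ form a Haar null subset of $\mathbb R^n\times C(T)$.*

For nonlinear problems, ENC can fail with positive probability, and $\operatorname{clm}$ cannot be replaced by $\operatorname{lip}$ in Theorem 4.1.

**Example 5.1.** Let $T$ be the unit circle, $g_t=\langle t,\cdot\rangle$, $f=\frac12\|\cdot\|^2$, $\bar b\equiv1$, $\varepsilon\le1/2$, $R=2$ and $\Lambda=30$. By Theorem 3.2, $\mathcal F(b)$ is almost surely a polygon. With positive probability $c=-x-\lambda t_0$, where $0<\lambda<1$ and $x$ is in the relative interior of an edge with outer normal $t_0$. Then $(c,b)\in\Theta$, the solution is $x$, and $T_b(x)=\{t_0\}$. So ENC fails.

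Take $t_1$ at a small distance $\theta$ from $t_0$, and put

$$c':=-x-\tfrac\lambda2(t_0+t_1),\qquad b'_t:=\langle t,x\rangle+(b_t-\langle t,x\rangle)\min\{1,\|t-t_1\|/\theta\}.$$

Then $(c',b')\to(c,b)$ as $\theta\to0$. The point $x$ solves $P(c',b')$, with active set $\{t_0,t_1\}$ and positive multipliers.

Let $w$ be a unit vector orthogonal to $t_0$, and let $h_t$ be the truncation of $\langle t,w\rangle$ to $[-2\theta,2\theta]$. For small $\delta$, the KKT conditions show that $x+\delta w$ solves $P(c',b'+\delta h)$. The corresponding difference quotient is at least $1/(2\theta)$, so $\operatorname{lip}\mathcal F^*(c,b)=+\infty$.

### 5.2. More about the entropy condition

If one asks only for a finite bound that is uniform in the nominal parameters, EC can be weakened, and the critical exponent is $1/2$.

**Proposition 5.1.**

(i) *Suppose that $\log N(r)=O(r^{-\alpha})$ for some $0<\alpha<1/2$. For each $\varepsilon>0$ there is a random $\eta\in C(T)$ with $\|\eta\|_\infty\le\varepsilon$ such that, for all $f$, $\Lambda$ and $\tau$,*

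$$\sup_{(\bar c,\bar b)}\mathbb E\big[(\mathbf 1_\Theta\operatorname{clm}\mathcal F^*)(\bar c+\tau Z,\bar b+\eta)\big]<\infty. \tag{5.1}$$

(ii) *There is a problem (1.1) in $\mathbb R^2$ with $\log N(r)=O(r^{-1/2})$ for which (5.1), with $R=5$, $\Lambda=100$ and $\tau=1$, fails for every law of $\eta$ on the unit ball of $C(T)$.*

*Proof.* (i) Choose $2<\gamma<q<1/\alpha$ and use (3.3) with $r_j:=2^{-qj}\sigma$. Then $\mathbb E\|\eta^0\|_\infty=O(\sigma^{1-\alpha})$, which is at most $\varepsilon/2$ for small $\sigma$.

The proof of Theorem 4.1 changes as follows. Estimate (4.5) becomes $\mathbb P(J=j)=O(2^{(1-q)j})$. In Step 2 we replace $4^{-k}$ by $2^{-k}k^{-2}$ and obtain $\rho(t,T^0)\le s_t^\gamma$ for small $s_t$. In Step 3 we take $s_0$ with $2s_0^{\gamma-1}\le1/3$, and the error in (4.7) becomes $O(\delta^\gamma)$. The corrections in Step 4 are $O(\delta^{\gamma/2})=o(\delta)$. For $p=1$ the terms of (4.8) are $O(2^{(2-q)j/2})$, uniformly in $(\bar c,\bar b)$, so the series converges.

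(ii) Let $T$ be the one-point compactification of the disjoint union of the finite sets $\{-1,1\}^m$, $m\ge1$. Put $\psi(s):=\frac1{20}\sin^2\pi s$ on $[0,1]$, and $\psi:=0$ elsewhere. Define $f:=0$, $g_\infty(x):=x_1^2-x_2$, and

$$g_t(x):=x_1^2-x_2+m^{-2}\sum_{k=0}^{m-1}t_k\,\psi(mx_1-k),\qquad t\in\{-1,1\}^m.$$

These functions are convex, and $|g_t-g_\infty|\le m^{-2}/20$. This gives joint continuity and $\log N(r)=O(r^{-1/2})$.

Fix a law for $\eta$ and $0<\omega\le1/32$. Since $\eta$ is continuous at $\infty$, for large $m$ its oscillation on $\{-1,1\}^m$ is at most $\omega$ with probability at least $1/2$. Fix such an $m\ge1/\omega$ and such a realization of $\eta$.

Let $\beta:=32\omega/m$, and let $\theta_k$ be independent and uniform on $[-\beta,\beta]$. Put $\bar b_t:=\sum_k\theta_kt_k$ on $\{-1,1\}^m$ and $\bar b_t:=10$ elsewhere. For $b=\bar b+\eta$, only the constraints in $\{-1,1\}^m$ matter. With $b_k^\pm:=\min\{b_t:t_k=\pm1\}$ on this set, we have

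$$b_k^+-b_k^-=2\theta_k+\Delta_k,$$

where $\Delta_k$ does not depend on $\theta_k$.

Let $t^*$ minimize $b$. Comparison with the index $(-\operatorname{sign}\theta_k)_k$ gives $\sum_k(\theta_kt_k^*+|\theta_k|)\le\omega$. If $\Delta_k\ge\beta$ and $-\beta/2<\theta_k<-\beta/4$, then $t_k^*=-1$ and the $k$-th term is at least $\beta/2$. The case $\Delta_k\le-\beta$ is symmetric. Taking expectations,

$$\sum_k\mathbb P(|\Delta_k|\ge\beta)\le16\omega/\beta=m/2.$$

Given $|\Delta_k|<\beta$, the variable $b_k^+-b_k^-$ has density $1/(4\beta)$ on $[-\beta,\beta]$. So the mean number of $k$ with $m^2(b_k^+-b_k^-)\in[\frac1{40},\frac3{40}]$ is at least $1/(5120\,\omega)$.

For such a $k$, the feasible set over $[k/m,(k+1)/m]$ is given by the two inequalities

$$x_2\ge x_1^2\pm m^{-2}\psi(mx_1-k)-b_k^\pm.$$

Their boundaries cross at a point with $mx_1-k\in[\frac16,\frac13]$, where $\frac18\le\psi'\le\frac16$. The two slopes at this corner bound an interval in $[-1,3]$ of length at least $1/(4m)$.

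If $1\le c_2\le2$ and $-c_1/c_2$ is interior to that interval, the corner is the unique solution, and $(c,b)\in\Theta$ with $x^0=(0,4)$. For $\bar c=(0,1)$, this has probability at least $c_0/m$, with $c_0>0$ absolute. These events are disjoint for different $k$.

Raising by $\delta$ all $b_t$ with $t_k=1$ moves the corner by $m\delta/(2\psi')+o(\delta)$ in the direction of $x_1$, and it stays optimal. Hence $\operatorname{clm}\mathcal F^*\ge m$ on these events. Averaging over $\eta$ and the $\theta_k$ shows that the supremum in (5.1) is at least $c_0/(10240\,\omega)$. Finally let $\omega\to0$. □

### 5.3. Open questions

- We do not know whether the factor $\sqrt\ell$ in Theorem 4.1 is necessary for perturbations whose law is independent of $\bar b$.
- The noise (3.3) is built for the purpose. It remains to find the corresponding rates for convex problems under standard Gaussian random fields.
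- Lemma 3.1 uses the randomness of $c$. Our bounds on the modulus therefore do not cover Tchebycheff approximation as formulated in [7], Section 5.1, where the cost vector is fixed.
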